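\documentclass[a4paper,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}

\begin{document}

\title{When Superimposed Codes Are Optimal, and When They Are Not}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A screen for containment search is a monotone map from descriptor strings to
$n$-bit strings. It is customarily taken to be a superimposed code, and we ask
what this choice costs. For independent records and queries with independent,
non uniform bits, none more likely in the query than in the record, we prove a
non asymptotic lower bound on the drop probability of every screen. If all
bits are rare, and much rarer in queries than in records, superimposed random
codes attain its exponent as $n\to\infty$. We then let the query share a
fraction $\omega$ of the record and add comparatively few descriptors of its
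own. For uniform sparse sources and screens much shorter than the record
weight, superposition remains asymptotically optimal for $\omega<1/4$. For
$\omega>1/2$ it is beaten, by a factor of order $1/(1-\omega)$ in the
exponent. If these screens are charged for their $1$-bits instead of their
length, we find the optimum for every $\omega$, and the transition lies
exactly at $1/2$.
\end{abstract}

\section{Introduction}
A substructure search in a chemical database begins with a cheap test. Each
stored compound has a string $x\in\dot I^N$, $\dot I=\{0,1\}$, which records
which of $N$ descriptors it possesses. The query has such a string $y$ too,
and a match is possible only if $y\le x$ in every position. To save space one
stores a shorter string $\psi(x)\in\dot I^n$ and tests $\psi(y)\le\psi(x)$. No
match is lost as long as $\psi$ is monotone, and we call any monotone map
$\psi:\dot I^N\to\dot I^n$ a \emph{screen}.\footnote{Separate maps $\varphi$
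for queries and $\chi$ for records give nothing more. If $y\le x$ implies
$\varphi(y)\le\chi(x)$, then $\psi(x)=\bigvee_{y\le x}\varphi(y)$ is a screen
with $\varphi\le\psi\le\chi$, which rejects whatever the pair rejects.}
For a random record $X$ and query $Y$ the quantity to be minimized is the
\emph{drop probability}
\begin{equation}
\vartheta(\psi)=P\bigl(\psi(Y)\le\psi(X)\bigr).
\end{equation}
It exceeds the probability of a false drop by $P(Y\le X)$, which does not
depend on $\psi$.

The usual screens are \emph{superimposed codes}: descriptor $j$ has a code
word $\psi_j$, and $\psi(x)=\bigvee_{j:x(j)=1}\psi_j$. A bit of such a code
can say ``contains a nitro group or a pyridine ring''. It cannot say
``contains both'', nor ``contains at least three fragments from this list'',
although these are admissible bits of a screen. G\"unther \cite{Gun08}
excludes them on the informal ground that information would be lost, and goes
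on to optimize among superimposed random codes. This leaves two questions. How
small can $\vartheta$ be for an arbitrary screen of length $n$, and does
superposition achieve this value?

Random superimposed codes go back to Mooers, and the classical analyses are
those of Bloom \cite{Blo70} and Roberts \cite{Rob79}. For non uniform sources,
\cite{Gun08} chooses code word weights to minimize the variance of the target
weight. Weights growing with the logarithm of the ratio of query frequency to
record frequency appear in \cite{FalC85,BruGJ06,BerHP22}. These constructions
stay within a prescribed family of random codes. The lower bound of
\cite{BerHP22} holds for arbitrary data structures, but it concerns queries of
one descriptor and leaves a factor $\log_2e$ to these codes. In group testing,
M\'ezard and Toninelli \cite{MezT11} and Aldridge \cite{Ald20} use a
correlation inequality to bound all superimposed codes, and we use their
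argument in section~\ref{secbound}. For queries of one descriptor nothing more
is needed, since a screen can be replaced by the superposition of its values
on single descriptors. For larger queries that replacement may destroy the
screen completely. Setting bits for combinations of terms is an old idea
\cite{KenSR88}, and hashed tuples are a tool of set similarity search
\cite{ChrP17,AhlK20}, but we know of no earlier determination of the optimum
over all screens.

We answer both questions for sparse independent sources. Let $X$ and $Y$ be
independent, with independent bits of probabilities $p_j$ and $q_j\le p_j$. We
show that every screen satisfies $\vartheta\ge e^{-\Phi(n)}$, where $\Phi(n)$
is the value of an explicit allocation problem (theorem~\ref{thmconv}).
Superimposed codes reach $\vartheta=e^{-(1-o(1))\Phi(n)}$ when $n\to\infty$,
$\max p_j\to0$ and $\max q_j/p_j\to0$ (theorem~\ref{thmach}). Superposition is
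not optimal in general, however. When the query shares a fraction $\omega$ of
the record, we show for uniform sparse sources and short screens that it stays
asymptotically optimal if $\omega<1/4$ and ceases to be so if $\omega>1/2$
(theorem~\ref{thmover}). We do not locate the transition within $[1/4,1/2]$,
except when cost is measured by the number of $1$-bits.

Section~\ref{secdec} contains the main tool, which associates random code
words with an arbitrary family of decreasing sets. Section~\ref{secbound}
derives the lower bound, and section~\ref{secopt} constructs the matching
codes. Overlapping queries and records are treated in section~\ref{secover}.

\section{Decreasing sets of bit strings}\label{secdec}
Until section~\ref{secover}, and unless stated otherwise, all bits of $X$ and
$Y$ are independent, with $P(X(j)=1)=p_j\in(0,1)$ and
$P(Y(j)=1)=q_j\le p_j$. We use the \emph{intensities}
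\begin{equation}
\alpha_j=-\ln(1-p_j),\qquad\beta_j=-\ln(1-q_j),\qquad
r=\sum_j\alpha_j,\qquad s=\sum_j\beta_j ,
\end{equation}
and assume $s>0$. Intensities add when independent strings are joined by
$\vee$. For rare bits, $r$ and $s$ are close to the expected weights of record
and query.

\begin{definition}
A set $D\subseteq\dot I^N$ is \emph{decreasing} if $y\le x\in D$ implies
$y\in D$.
\end{definition}

A screen is the same thing as a list of decreasing sets
$D_i=\{x:\psi(x)(i)=0\}$, $1\le i\le n$. We shall often use Harris' inequality
\cite{Har60}: for independent bits, any two decreasing events are
nonnegatively correlated, and so are any two increasing events.

\textbf{Example 1:} For a superimposed code let $S_j$ be the set of
$1$-positions of $\psi_j$. Then for every $i$ and every set $I$ of positions
\[
-\ln P(X\in D_i)=\sum_{j:\,i\in S_j}\alpha_j,\qquad
-\ln P\Bigl(Y\in\bigcap_{i\in I}D_i\Bigr)
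=\sum_{j:\,S_j\cap I\ne\emptyset}\beta_j .
\]

Our aim is to find, for arbitrary nonempty decreasing sets, random sets $S_j$
for which the first identity holds on average and the second holds on average
as an inequality.

Let $d(a\|p)=a\ln\frac ap+(1-a)\ln\frac{1-a}{1-p}$ and put
\[
h_p(v)=\frac{d(vp\|p)}{-\ln(1-p)},\qquad0\le v\le1 .
\]
This function decreases from $1$ to $0$. For $v>0$, expansion in powers of $p$
gives
\[
d(vp\|p)=\sum_{k\ge1}c_k(v)\frac{p^k}k,\qquad
c_k(v)=1-v-v\int_v^1z^{k-2}\,dz .
\]
Thus $h_p(v)=E\,c_K(v)$, where $P(K=k)$ is proportional to $p^k/k$. Since
$c_k(v)$ is nondecreasing in $k$, we have
$p\,\partial_ph_p(v)=\operatorname{cov}(c_K(v),K)\ge0$. Therefore
\begin{equation}\label{eqhmono}
d(vq_j\|q_j)\le\beta_jh_{p_j}(v),
\end{equation}
which also holds, trivially, if $v=0$ or $q_j=0$.

We now sample all the conditional laws of $X$ given $X\in D_i$ from one source
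of randomness. (Entropy inequalities in Gaussian space are proved by a similar
device in \cite{Leh13}.) Let $U_1,\dots,U_N$ be independent and uniform on
$[0,1]$. For each $i$ define a string $X^i$ bit by bit: put
\[
v_{ij}=p_j^{-1}P\bigl(X(j)=1\bigm|X\in D_i,\ X(k)=x_k\text{ for }k<j\bigr)
\quad\text{evaluated at }x_k=X^i(k),
\]
and let $X^i(j)=1$ if and only if $U_j<v_{ij}p_j$. Then $v_{ij}$ is a function
of $U_1,\dots,U_{j-1}$, and $v_{ij}\le1$ because $D_i$ is decreasing. The
string $X^i$ has the law of $X$ given $X\in D_i$, whose relative entropy with
respect to the law of $X$ is $-\ln P(X\in D_i)$. With
$t_{ij}=h_{p_j}(v_{ij})\in[0,1]$ the chain rule gives
\begin{equation}\label{eqchain}
-\ln P(X\in D_i)=\sum_jE\,d(v_{ij}p_j\|p_j)=\sum_j\alpha_jE\,t_{ij}.
\end{equation}

Given $I\ne\emptyset$, put $v_j=\min_{i\in I}v_{ij}$ and let $Y^I(j)=1$ if and
only if $U_j<v_jq_j$. Since $q_j\le p_j$, we have $Y^I\le X^i$ for all
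$i\in I$, so $Y^I$ lies in $\bigcap_{i\in I}D_i$ almost surely. Its relative
entropy with respect to $Y$ is therefore at least
$-\ln P(Y\in\bigcap_{i\in I}D_i)$. On the other hand, the conditional
probability of $Y^I(j)=1$ given the earlier bits of $Y^I$ is a conditional
expectation of $v_jq_j$. The chain rule, the convexity of $d(\cdot\|q_j)$ and
(\ref{eqhmono}) yield
\begin{equation}\label{eqchain2}
-\ln P\Bigl(Y\in\bigcap_{i\in I}D_i\Bigr)\le\sum_jE\,d(v_jq_j\|q_j)
\le\sum_j\beta_jE\max_{i\in I}t_{ij}.
\end{equation}
Finally take one more independent uniform variable $V$ and set
$S_j=\{i:V<t_{ij}\}$. Equations (\ref{eqchain}) and (\ref{eqchain2}) then read
as follows.

\begin{theorem}\label{thmlin}
Let $X$ and $Y$ have independent bits with $q_j\le p_j$, and let
$D_1,\dots,D_n$ be nonempty decreasing sets. There are random subsets
$S_1,\dots,S_N$ of $\{1,\dots,n\}$ such that for every $i$ and every
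$I\subseteq\{1,\dots,n\}$
\begin{align}
-\ln P(X\in D_i)&=\sum_j\alpha_jP(i\in S_j),\label{eqlin1}\\
-\ln P\Bigl(Y\in\bigcap_{i\in I}D_i\Bigr)
&\le\sum_j\beta_jP(S_j\cap I\ne\emptyset).\label{eqlin2}
\end{align}
\end{theorem}

For $q_j=p_j$ the union bound in (\ref{eqlin2}) gives back Harris' inequality.
The theorem says more because each descriptor contributes at most $\beta_j$,
however many of the sets depend on it.

\section{A bound for all screens}\label{secbound}
Suppose a code word has $w$ bits, each of which is independently off in the
record with probability $e^{-\lambda}$. The word is then covered with
probability $(1-e^{-\lambda})^w$. Such a bit is shared by descriptors of total
intensity $\lambda$, so the cost is $w/\lambda$ bits per unit of intensity.
This suggests the following curve.

\begin{definition}
Let $\varepsilon$ be the largest convex function on $[0,\infty)$ with
$\varepsilon(w/\lambda)\le(1-e^{-\lambda})^w$ for all integers $w\ge0$ and all
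$\lambda>0$. Put
\begin{equation}\label{eqPhi}
\Phi(n)=\max\Bigl\{\sum_j\beta_j\bigl(1-\varepsilon(b_j)\bigr):\
b_j\ge0,\ \sum_j\alpha_jb_j\le n\Bigr\}.
\end{equation}
\end{definition}

With $b=w/\lambda$ we have $(1-e^{-\lambda})^w\ge1-we^{-\lambda}\ge1-b/e$. The
familiar inequality $\ln z\,\ln(1-z)\le\ln^22$ gives
$(1-e^{-\lambda})^w\ge e^{-b\ln^22}$. Both bounds are convex in $b$, hence
\begin{equation}\label{eqeps}
\varepsilon(b)\ge1-b/e,\qquad\varepsilon(b)\ge e^{-b\ln^22}.
\end{equation}
The first is an equality for $b\le1$ (take $\lambda=1$ and $w=0,1$), the
second whenever $b\ln2$ is an integer (take $\lambda=\ln2$). It follows that
$\varepsilon$ is continuous and decreases strictly from $1$ to $0$. The
function $\Phi$ is concave with $\Phi(0)=0$.

We need to know that bits with different values of $\lambda$ in one code word
bring no advantage:
\begin{equation}\label{equneq}
\prod_{i=1}^w\bigl(1-e^{-\lambda_i}\bigr)\ge
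\varepsilon\Bigl(\sum_{i=1}^w\frac1{\lambda_i}\Bigr)
\qquad(\lambda_1,\dots,\lambda_w>0).
\end{equation}
Let $c-\mu b$ be a supporting line of $\varepsilon$, so that $\mu>0$, and
write $\Pi$ for the product. It suffices to show
$\Pi+\mu\sum1/\lambda_i\ge c$. The left side is continuous and coercive in the
variables $1/\lambda_i\in[0,\infty)$, where $0$ stands for an absent factor,
so it has a minimum. There each factor present satisfies
$\Pi\lambda_i^2/(e^{\lambda_i}-1)=\mu$. Deleting that factor would change the
value by
\[
\frac{\Pi}{e^{\lambda_i}-1}-\frac\mu{\lambda_i}
=\frac{\mu(1-\lambda_i)}{\lambda_i^2},
\]
so $\lambda_i\le1$. As $\lambda^2/(e^\lambda-1)$ is strictly increasing on
$(0,1]$, all factors present are equal. The minimum is then at least $c$ by
the definition of $\varepsilon$, which proves (\ref{equneq}).

Now let $\psi$ be any screen. Besides $\vartheta$ we consider the exponent of
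an individual record, averaged over the database:
\begin{equation}
\Theta(\psi)=E\bigl[-\ln P\bigl(\psi(Y)\le\psi(X)\bigm|X\bigr)\bigr].
\end{equation}
Jensen's inequality gives $-\ln\vartheta\le\Theta$. Constant bits may be
discarded, so that $\lambda_i=-\ln P(X\in D_i)$ is positive and finite. Take
the sets $S_j$ of theorem~\ref{thmlin} independent of $X$, and put
$b_j=E\sum_{i\in S_j}1/\lambda_i$. By (\ref{eqlin1})
\begin{equation}\label{eqbudget}
\sum_j\alpha_jb_j=\sum_i\frac1{\lambda_i}\sum_j\alpha_jP(i\in S_j)\le n .
\end{equation}
The query passes exactly if it lies in $D_i$ for all $i$ in
$I(X)=\{i:X\in D_i\}$. Applying (\ref{eqlin2}) for each value of $X$ gives
\[
\Theta(\psi)\le\sum_j\beta_j\bigl(1-P(S_j\cap I(X)=\emptyset)\bigr).
\]
The events $X\notin D_i$ are increasing. Harris' inequality for given $S_j$,
then (\ref{equneq}), and then Jensen's inequality show that
\[
P\bigl(S_j\cap I(X)=\emptyset\bigr)\ge
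E\prod_{i\in S_j}\bigl(1-e^{-\lambda_i}\bigr)\ge\varepsilon(b_j).
\]
In view of (\ref{eqbudget}) we have proved:

\begin{theorem}\label{thmconv}
Let record and query be independent and have independent bits with
$q_j\le p_j$. Then every screen of length $n$ satisfies
\[
-\ln\vartheta(\psi)\le\Theta(\psi)\le\Phi(n).
\]
\end{theorem}

There is no error term, and no sparsity has been assumed. The hypothesis
$q_j\le p_j$ cannot be omitted. If $q_j=q>p=p_j$ for all $j$, a single
threshold bit makes $\vartheta$ tend to $0$ as $N\to\infty$, while $\Phi(1)$
stays bounded.

\section{Optimal codes for non uniform sparse sources}\label{secopt}
Fix a small $\delta>0$. A \emph{type} $c$ is a pair $(w_c,\lambda_c)$ with
$w_c\ge1$, and we write $\rho_c=1-(1-e^{-\lambda_c})^{w_c}$. There is a finite
list of $C$ types, depending only on $\delta$, such that every $b\ge0$ admits
numbers $\pi_c\ge0$ with
\begin{equation}\label{eqtypes}
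\sum_c\pi_c\le1,\qquad\sum_c\pi_c\frac{w_c}{\lambda_c}\le b,\qquad
\sum_c\pi_c\rho_c\ge(1-\delta)\bigl(1-\varepsilon(b)\bigr).
\end{equation}
Indeed, for $b\le1$ use the type $(1,1)$ with $\pi=b$. For $b\ge1$ the
function $1-\varepsilon$ is continuous and increasing with values in
$[1/e,1)$, so $b$ may be rounded down to a finite grid at a small relative
loss. At each grid point $\varepsilon$ is an infimum over finite convex
combinations of its defining points.

Let $(b_j)$ attain $\Phi((1-\delta)n)$, choose $\pi_{jc}$ for $b_j$ as in
(\ref{eqtypes}), and put
\[
A_c=\sum_j\alpha_j\pi_{jc},\qquad B_c=\sum_j\beta_j\pi_{jc},\qquad
m_c=\lceil A_c/\lambda_c\rceil+M,
\]
where the integer $M$ will depend only on $\delta$. By concavity of $\Phi$
\begin{equation}\label{eqgain}
\sum_cB_c\rho_c\ge(1-\delta)^2\Phi(n).
\end{equation}
Reserve $w_c$ segments of $m_c$ bits for type $c$. Their total length is at
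most $(1-\delta)n+(M+1)\sum_cw_c$, which is at most $n$ for large $n$. The
code words are drawn independently. With probability $\pi_{jc}$ descriptor $j$
takes type $c$ and sets one uniformly chosen bit in each segment of that type.
With the remaining probability its word is zero.

Expose $X$ and the code words of the descriptors in $X$. Let $R_c$ be the
conditional probability that a fresh word of type $c$ is not covered by
$\psi(X)$. This is one minus the product of the fractions of $1$-bits in the
segments of type $c$. The number of descriptors of type $c$ in $X$ is a sum of
independent indicators with mean at most $A_c\le\lambda_cm_c$. For fixed
$\delta'>0$, Chernoff's bound shows that it exceeds $(\lambda_c+\delta')m_c$
with probability exponentially small in $m_c$. If it does not, then by the
bounded differences inequality the fraction of $1$-bits in each segment is at
most $1-e^{-\lambda_c-\delta'}+\delta'$, again up to an exponentially small
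probability. Taking $\delta'$ small and then $M$ large, we find $\gamma>0$,
depending only on $\delta$, with
\begin{equation}\label{eqbad}
P\bigl(R_c<(1-\delta)\rho_c\bigr)\le\delta\rho_ce^{-\gamma A_c}.
\end{equation}
The words of the descriptors $j$ outside $X$ are still independent, and each
is uncovered with probability $\sum_c\pi_{jc}R_c$. By example~1, the exponent
of a record is the sum of the $\beta_j$ over the uncovered words. Averaging
over the code gives
\begin{equation}\label{eqquench}
E\,\Theta(\psi)=\sum_cE\Bigl[R_c\sum_{j:X(j)=0}\beta_j\pi_{jc}\Bigr]
\ge(1-\delta)\bigl(1-\delta-\max_jp_j\bigr)\sum_cB_c\rho_c .
\end{equation}

For $\vartheta$ we must also show that rare crowded records do not dominate
the average. Put $W_c=\sum_{j:X(j)=0}q_j\pi_{jc}\le B_c$. By H\"older's
inequality
\begin{equation}\label{eqhoelder}
E\,\vartheta(\psi)=E\prod_{j:X(j)=0}\Bigl(1-q_j\sum_c\pi_{jc}R_c\Bigr)
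\le\prod_c\bigl(E\,e^{-CR_cW_c}\bigr)^{1/C}.
\end{equation}
Write $\rho'=(1-\delta)\rho_c$. If $\max_jp_j$ is small enough in terms of
$\delta$, then
\[
E\,e^{-C\rho'W_c}
=\prod_j\Bigl(1-(1-p_j)\bigl(1-e^{-C\rho'q_j\pi_{jc}}\bigr)\Bigr)
\le e^{-(1-\delta)C\rho'B_c}.
\]
Moreover $e^{-CR_cW_c}$ exceeds $e^{-C\rho'W_c}$ only on the event in
(\ref{eqbad}), and then by at most $CB_c$. Suppose that
$q_j\le(\gamma/C)p_j$ for all $j$. Since $\beta_j/\alpha_j\le q_j/p_j$, we get
$CB_c\le\gamma A_c$, and hence
\[
E\,e^{-CR_cW_c}\le e^{-(1-\delta)C\rho'B_c}
\bigl(1+\delta C\rho_cB_c\,e^{CB_c-\gamma A_c}\bigr)
\le e^{-(1-3\delta)C\rho_cB_c}.
\]
With (\ref{eqhoelder}) this gives
$E\,\vartheta(\psi)\le\exp(-(1-3\delta)\sum_cB_c\rho_c)$. Here and in
(\ref{eqquench}) some fixed code does at least as well as the average. We
insert (\ref{eqgain}) and rename $\delta$.

\begin{theorem}\label{thmach}
For every $\delta>0$ there is $\eta>0$ with the following property. Let record
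and query be as in theorem~\ref{thmconv}, with $p_j\le\eta$ for all $j$, and
let $n\ge1/\eta$. Then some superimposed code of length $n$ has
$\Theta\ge(1-\delta)\Phi(n)$. If in addition $q_j\le\eta p_j$ for all $j$,
then some superimposed code of length $n$ has
$-\ln\vartheta\ge(1-\delta)\Phi(n)$.
\end{theorem}

Under these hypotheses, then, no screen improves on the exponent of the best
superimposed code by more than a factor $1/(1-\delta)$, uniformly in $N$ and
in the source. The code can be read off from (\ref{eqPhi}). There is a
Lagrange multiplier $\mu>0$ such that each optimal $b_j$ minimizes
$\beta_j\varepsilon(b)+\mu\alpha_jb$. By (\ref{eqeps}), a descriptor with
$\beta_j/\alpha_j<e\mu$ is not coded at all. One with
$\beta_j/\alpha_j=2^w\mu/\ln^22$, $w$ a positive integer, gets $b_j=w/\ln2$,
that is, a word of weight $w$ in half filled segments. At these points we
recover the logarithmic rule of \cite{FalC85,BruGJ06,BerHP22}, now as an
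optimum over all screens.

\textbf{Example 2:} If $\beta_j/\alpha_j$ does not depend on $j$, convexity
gives $\Phi(n)=s(1-\varepsilon(n/r))$. For $n\le r$ this equals $ns/(er)$,
which is the value found in \cite[Example~3]{Gun08}. If instead the queries
use only a group of descriptors of total record intensity $n\le r$, with
constant ratio there, then $\Phi(n)=s/e$. Equal shares $b_j=n/r$ lose a factor
$r/n$ against this. The weights of \cite[Theorem~2]{Gun08} do not involve the
queries and are nearly equal for sparse sources, so minimizing the variance of
the target weight is a different problem from minimizing $\vartheta$.

\textbf{Example 3:} The classical analyses fix the sizes. Let record and query
consist of $r$ and $s$ independent uniform draws from the $N$ descriptors,
where $s\ge1$, $s/r\to0$, $N/r\to\infty$ and $n/r\to b>0$. We claim that
\begin{equation}\label{eqfixed}
\min_\psi\vartheta(\psi)^{1/s}\to\varepsilon(b),
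\end{equation}
whether the minimum is taken over all screens or over superimposed codes.

For a screen $\psi$ put $\theta(x)=P(\psi(Y)\le\psi(x))^{1/s}$, an increasing
function of $x$. Let $t=r-r^{2/3}$ and $\theta'=\max(\theta(x),s/t)$. A query
of $m$ draws contains $\lfloor m/s\rfloor$ independent queries of $s$ draws,
so it passes $x$ with probability at most $(\theta')^{m-s}$. If $m$ is Poisson
with mean $t$, it therefore passes with probability at most
\[
(\theta')^{-s}e^{-t(1-\theta')}
\le\exp\bigl(-t(1-\theta(x))+s\ln(et/s)\bigr).
\]
Such a Poisson query has independent bits. Let $\tilde X$ be a record with the
same law. Theorem~\ref{thmconv}, used for $\Theta$ with $q_j=p_j$, gives
$E\,\theta(\tilde X)\ge\varepsilon(n/t)-(s/t)\ln(et/s)$. We can couple
$\tilde X\le X$ with probability $1-o(1)$, whence
$\vartheta^{1/s}\ge E\,\theta(X)\ge\varepsilon(b)-o(1)$.

Conversely, use the code above with $\alpha_j=r/N$ and all $b_j=(1-\delta)b$.
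The proof of (\ref{eqbad}) still applies. Thus, except with probability
$e^{-\Omega(r)}$, a fresh word is covered with probability at most
$\varepsilon(b)+O(\delta)$. Each query draw repeats an earlier descriptor of
record or query with probability at most $(r+s)/N$, and has a fresh word
otherwise. Hence
$E\,\vartheta\le(\varepsilon(b)+O(\delta)+o(1))^s+e^{-\Omega(r)}$, and
(\ref{eqfixed}) follows because $s/r\to0$.

In particular Roberts' exponent $(ns/r)\ln^22$, quoted in
\cite[Example~4]{Gun08}, cannot be improved by any screen in this limit. It is
attained when $b\ln2$ is an integer, and no screen attains it when $b\le1$.

\section{Overlapping queries and records}\label{secover}
So far query and record were unrelated. In a database of close analogues the
query may instead share much of a record and fail to match because of a few
further descriptors. To model this, let $Z$, $X'$ and $Y'$ be independent
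strings with independent bits, of intensities $\omega r/N$, $(1-\omega)r/N$
and $s/N$ in every position, and put
\begin{equation}\label{eqmodel}
X=Z\vee X',\qquad Y=Z\vee Y'.
\end{equation}
The \emph{overlap} $\omega\in[0,1)$ is fixed, $n\ge1$, and all limits in this
section refer to
\begin{equation}\label{eqlimit}
\sigma=s/r\to0,\qquad N/r\to\infty,\qquad n/r\to0 .
\end{equation}
For given $Z$ we may apply theorem~\ref{thmconv} to the screen
$x\mapsto\psi(Z\vee x)$, with record $X'$ and query $Y'$. Using the first
bound in (\ref{eqeps}) and averaging over $Z$ we obtain
\begin{equation}\label{eqcrude}
-\ln\vartheta\le\frac{n\sigma}{e(1-\omega)} .
\end{equation}

Let $g_i=P(Y\notin D_i,\ X\in D_i)$ be the probability that bit $i$ rejects,
and let $g_i(Z)$ be the same probability given $Z$. The preceding argument
with $n=1$ shows $g_i(Z)\le\sigma/(e(1-\omega))$. Given $Z$, the event that
bit $i$ does not reject is increasing in $X'$ and decreasing in $Y'$. Harris'
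inequality, with the bits of $Y'$ complemented, gives
$\vartheta\ge E\prod_i(1-g_i(Z))$. By Jensen's inequality
\begin{equation}\label{eqsum}
-\ln\vartheta\le(1+o(1))\sum_ig_i ,
\end{equation}
uniformly over all screens. It remains to study a single bit, and we drop the
index $i$.

\textbf{Example 4:} A bit of a superimposed code, with
$P(X\in D)=e^{-\lambda}$, has $g=e^{-\lambda}(1-e^{-\sigma\lambda})$ for every
overlap. In particular
\begin{equation}\label{eqor}
g\le\sigma/e,\qquad g\le\sigma P(X\notin D).
\end{equation}

\textbf{Example 5:} Tuple codes. Fix an integer $k\ge1$ (with $k=1$ if
$\omega=0$) and $\lambda>0$. Form $n$ disjoint groups of
$N'=\lfloor N/n\rfloor$ descriptors, each of record intensity
$R=N'r/N\to\infty$. In one group select each $k$-subset independently with
probability $\theta=\lambda k!/R^k$. The bit of this group is on if the string
contains a selected subset.

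Within the group, the weights satisfy $|X|/R\to1$ and $|Z|/R\to\omega$ in
probability. Given typical $X$ and $Z$, the bit is off for $X$ with
probability $(1-\theta)^{\binom{|X|}k}\to e^{-\lambda}$. For each of the
$N'-|X|$ descriptors $j$ outside $X$, consider the event that $Y'(j)=1$ and
that $j$ forms a selected subset with $k-1$ descriptors of $Z$. It has
probability
\[
\bigl(1-e^{-s/N}\bigr)\Bigl(1-(1-\theta)^{\binom{|Z|}{k-1}}\Bigr)
=(1+o(1))\frac{\sigma\lambda k\omega^{k-1}}{N'} .
\]
These events are independent of each other and of the bit being off for $X$.
On average over the selection we therefore have
\begin{equation}\label{eqtuple}
E\,g\ge(1-o(1))\,\sigma k\omega^{k-1}\lambda e^{-\lambda},\qquad
E\,P(X\notin D)\le\theta R^k/k!=\lambda .
\end{equation}
Copying any fixed selection to all groups gives independent bits, so that
$-\ln\vartheta\ge ng$. For $k=1$ the code is superimposed. The best factor
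gained by varying $k$ is
\begin{equation}
\kappa(\omega)=\max_{k\ge1}k\omega^{k-1}.
\end{equation}
This function is continuous on $[0,1)$. It equals $1$ for $\omega\le1/2$ and
is larger otherwise. Choosing $k$ with $\frac1{k+1}<1-\omega\le\frac1k$ shows
$(1-\omega)\kappa(\omega)\ge(\frac k{k+1})^k>1/e$.

We turn to bounds for an arbitrary decreasing set $D$. Let each descriptor
arrive at the times of a Poisson process of rate $r/N$, so that $Z$ collects
the arrivals up to time $\omega$ and $X$ those up to time $1$. Let $\xi_k$
collect the arrivals in $((k-1)\sigma,k\sigma]$, and put $\xi_0=Y'$. The
strings $\xi_0,\xi_1,\dots$ are independent and identically distributed.

Put $z=\lceil\omega/\sigma\rceil$ and $m=\lfloor1/\sigma\rfloor-1$, so that
$z<m$ for small $\sigma$. Call an index \emph{pivotal} if
$\xi_0\vee\dots\vee\xi_m$ lies outside $D$ but falls into $D$ when the term
with that index is omitted. If the bit rejects, then
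$\xi_1\vee\dots\vee\xi_m\in D$ and $\xi_0\vee\dots\vee\xi_z\notin D$. So $0$
is pivotal, and no index beyond $z$ is. Given that there are $K\ge1$ pivotal
indices, symmetry bounds the probability of this by
$\frac K{m+1}(z/m)^{K-1}$. Since $(m+1)\sigma\le1$, we have
$P(K\ge1)\le P(X\notin D)$, and we conclude
\begin{equation}\label{eqpiv}
g\le(1+o(1))\,\sigma\kappa(\omega)P(X\notin D).
\end{equation}

For small overlap, neither (\ref{eqcrude}) nor (\ref{eqpiv}) reaches the value
$\sigma/e$ of example~4, and we need a sharper inequality. Let $a(y)\ge0$ be
arbitrary rates indexed by $y\in\dot I^N$. Let $\Xi_t$ be the process that
starts at the zero string and is joined with each $y$ at the times of an
independent Poisson process of rate $a(y)$. For a nonempty decreasing set $D$
we shall bound
\begin{equation}\label{eqG}
G=\sum_ya(y)\,P\bigl(\Xi_{1/4}\vee y\notin D,\ \Xi_1\in D\bigr).
\end{equation}
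Write $F=P(\Xi_1\in D)$, let $Q$ denote probability conditioned on
$\Xi_1\in D$, and put $D_y=\{x:x\vee y\in D\}\subseteq D$. With
$\tau_y=Q(\Xi_{1/4}\notin D_y)$ we have $G=F\sum_ya(y)\tau_y$.

We compare this with an entropy identity of the kind used in \cite{Wu00}. The
function $M_t(x)=P(x\vee\Xi_{1-t}\in D)$ is positive exactly on $D$ and
satisfies $\partial_tM_t(x)=-\sum_ya(y)(M_t(x\vee y)-M_t(x))$. For
$\Xi_t\in D$ put
\[
u_t(y)=\frac{M_t(\Xi_t\vee y)}{M_t(\Xi_t)}=Q(\Xi_1\in D_y\mid\Xi_t),
\]
and let $\ell(u)=1-u+u\ln u$. This function is convex and nonnegative, with
$\ell(0)=1$. Differentiation gives
\[
\frac d{dt}E\bigl[M_t(\Xi_t)\ln M_t(\Xi_t)\bigr]
=\sum_ya(y)E\bigl[M_t(\Xi_t)\,\ell(u_t(y));\ \Xi_t\in D\bigr]
=F\sum_ya(y)E_Q\,\ell(u_t(y)).
\]
The expectation on the left runs from $F\ln F$ to $0$, so
\begin{equation}\label{eqent}
\ln\frac1F=\sum_ya(y)L_y,\qquad L_y=\int_0^1E_Q\,\ell(u_t(y))\,dt .
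\end{equation}
Once $\Xi_t\notin D_y$ we have $\ell(u_t(y))=1$. Hence
$L_y\ge\frac34\tau_y$ and $G\le\frac43F\ln\frac1F$. For $F\le1/8$ this is at
most $\frac12\ln2<1/e$.

Now suppose $F>1/8$. We show that $L_y\ge\tau_y$ for every $y$. Let
$Z_1,\dots,Z_4$ be the joins of the strings arriving in the four quarters of
$[0,1]$, and put $\zeta=P(Z_1\in D_y)$. Given $Z_i$, the events $\Xi_1\in D$
and $Z_1,\dots,Z_{i-1}\in D_y$ are both decreasing in the independent
indicators that tell which strings arrive in the other quarters. Harris'
inequality and symmetry give
\[
Q\bigl(Z_i\notin D_y,\ Z_1,\dots,Z_{i-1}\in D_y\bigr)\ge\zeta^{i-1}\tau_y .
\]
These events are disjoint for different $i$, so
$Q(\Xi_t\notin D_y)\ge(1+\zeta)\tau_y$ for $t\ge1/2$. In the first quarter we
use Jensen's inequality, $E_Q\,\ell(u_t(y))\ge\ell(v)$, where
\[
v=Q(\Xi_1\in D_y)=P(\Xi_1\in D_y)/F\le8\zeta^4 .
\]
Adding the four quarters,
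\begin{equation}
4L_y\ge\ell(v)+(3+2\zeta)\tau_y .
\end{equation}
This proves $L_y\ge\tau_y$ if $\zeta\ge1/2$. If $\zeta<1/2$, the inequality
$\ln x\le x-1$ at $x=(ev)^{-1/2}$ gives
\[
1-\ell(v)=v\Bigl(1+\ln\frac1v\Bigr)\le2\sqrt{v/e}\le4\zeta^2\le2\zeta ,
\]
the case $v=0$ being trivial. Thus $\ell(v)\ge(1-2\zeta)\tau_y$, and again
$L_y\ge\tau_y$. By (\ref{eqent}) we get $G\le F\ln\frac1F\le1/e$.

\begin{theorem}\label{thme}
For all rates $a(y)$ and every decreasing set $D$, the sum (\ref{eqG}) is at
most $1/e$.
\end{theorem}

To apply this, let $\omega<1/4$ and fix $\delta>0$ with $4\omega<1-\delta$.
Let $K_t$ be a Poisson process of rate $a=(1-\delta)/\sigma$, independent of
all the strings. Then $\Xi_t=\xi_1\vee\dots\vee\xi_{K_t}$ is a process as
above, with $a(y)=aP(Y'=y)$. The event that $\sigma K_{1/4}\ge\omega$ and
$\sigma K_1\le1$ has probability $1-o(1)$ and is independent of rejection. On
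this event $Z\le\Xi_{1/4}$ and $\Xi_1\le X$. Therefore
\[
(1-o(1))\,g\le P\bigl(\Xi_{1/4}\vee Y'\notin D,\ \Xi_1\in D\bigr)
=\frac Ga\le\frac\sigma{e(1-\delta)} .
\]
As $\delta$ is arbitrarily small,
\begin{equation}\label{eqsharp}
g\le(1+o(1))\,\sigma/e\qquad(\omega<1/4).
\end{equation}

The upper bounds below are (\ref{eqcrude}), and (\ref{eqsum}) combined with
(\ref{eqor}), (\ref{eqpiv}) or (\ref{eqsharp}). The lower bounds come from
(\ref{eqtuple}). For the length we take $\lambda=1$. For the weight we take a
selection whose ratio $g/P(X\notin D)$ is at least the ratio of the averages,
and then let $\lambda\to0$.

\begin{theorem}\label{thmover}
Consider the source (\ref{eqmodel}) with fixed overlap $\omega\in[0,1)$ in the
limit (\ref{eqlimit}). For a screen of length $n$, not identically zero, put
\[
\Gamma(\psi)=\frac{-\ln\vartheta(\psi)}{ns/(er)},\qquad
\Gamma'(\psi)=\frac{-\ln\vartheta(\psi)}{(s/r)\,E|\psi(X)|},
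\]
where $|\cdot|$ is the number of $1$-bits.
\begin{enumerate}
\item The maxima of $\Gamma$ and of $\Gamma'$ over superimposed codes tend to
$1$.
\item If $\omega<1/4$, the maximum of $\Gamma$ over all screens tends to $1$.
\item For every $\omega$, the maximum of $\Gamma$ over all screens lies
between $\kappa(\omega)-o(1)$ and $1/(1-\omega)$. Here
$\kappa(\omega)>\frac1{e(1-\omega)}$, and $\kappa(\omega)>1$ if $\omega>1/2$.
\item For every $\omega$, the maximum of $\Gamma'$ over all screens tends to
$\kappa(\omega)$. In this measure superimposed codes are asymptotically
optimal if and only if $\omega\le1/2$.
\end{enumerate}
\end{theorem}

We expect the second statement to hold up to $\omega=1/2$, where single
descriptors and pairs perform equally well, but we have not proved this. It
would follow for all $\omega<1/2$ from theorem~\ref{thme} with $\Xi_{1/2}$ in
place of $\Xi_{1/4}$.

\begin{thebibliography}{99}
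\bibitem{Gun08} B.~G\"unther, ``On the probability distribution of
superimposed random codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~54, no.~7,
pp.~3206--3210, 2008.
\bibitem{Blo70} B.~H. Bloom, ``Space/time trade-offs in hash coding with
allowable errors,'' \emph{Commun. ACM}, vol.~13, no.~7, pp.~422--426, 1970.
\bibitem{Rob79} C.~S. Roberts, ``Partial-match retrieval via the method of
superimposed codes,'' \emph{Proc. IEEE}, vol.~67, no.~12, pp.~1624--1642,
1979.
\bibitem{FalC85} C.~Faloutsos and S.~Christodoulakis, ``Design of a signature
file method that accounts for non-uniform occurrence and query frequencies,''
in \emph{Proc. VLDB}, 1985, pp.~165--170.
\bibitem{BruGJ06} J.~Bruck, J.~Gao, and A.~Jiang, ``Weighted Bloom filter,''
in \emph{Proc. IEEE ISIT}, 2006.
\bibitem{BerHP22} I.~O. Bercea, J.~B.~T. Houen, and R.~Pagh, ``Daisy Bloom
filters,'' arXiv:2205.14894, 2022.
\bibitem{MezT11} M.~M\'ezard and C.~Toninelli, ``Group testing with random
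pools: Optimal two-stage algorithms,'' \emph{IEEE Trans. Inf. Theory},
vol.~57, no.~3, pp.~1736--1745, 2011.
\bibitem{Ald20} M.~Aldridge, ``Conservative two-stage group testing in the
linear regime,'' arXiv:2005.06617, 2020.
\bibitem{KenSR88} A.~Kent, R.~Sacks-Davis, and K.~Ramamohanarao, ``A
superimposed coding scheme based on multiple block descriptor files for
indexing very large data bases,'' in \emph{Proc. VLDB}, 1988.
\bibitem{ChrP17} T.~Christiani and R.~Pagh, ``Set similarity search beyond
MinHash,'' in \emph{Proc. ACM STOC}, 2017.
\bibitem{AhlK20} T.~D. Ahle and J.~B.~T. Knudsen, ``Subsets and
supermajorities: Optimal hashing-based set similarity search,'' in
\emph{Proc. IEEE FOCS}, 2020; arXiv:1904.04045.
\bibitem{Har60} T.~E. Harris, ``A lower bound for the critical probability in
a certain percolation process,'' \emph{Proc. Cambridge Philos. Soc.}, vol.~56,
pp.~13--20, 1960.
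\bibitem{Leh13} J.~Lehec, ``Representation formula for the entropy and
functional inequalities,'' \emph{Ann. Inst. H. Poincar\'e Probab. Statist.},
vol.~49, no.~3, pp.~885--899, 2013.
\bibitem{Wu00} L.~Wu, ``A new modified logarithmic Sobolev inequality for
Poisson point processes and several applications,'' \emph{Probab. Theory
Related Fields}, vol.~118, pp.~427--438, 2000.
\end{thebibliography}

\end{document}
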